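\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{The Large-Demand Capacity of Multi-User Pliable Private Information Retrieval with Regularly Overlapping Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user Pliable Private Information Retrieval with Identifiable Side Information (PPIR-ISI), introduced by Rayer, Rajput and Rajan, $U$ users jointly query one server. Each wants new messages from a class of its choice, and the server must learn nothing about these choices. We determine the capacity when the side information is regular: it is randomly labelled, each message of the $i$th identifiable class is held by at most $r_i$ users, and every holder set of size at most $r_i$ occurs sufficiently often. Order the $\eta$ identifiable classes so that $\theta_i=1-r_i/U$ is non-increasing. Suppose that each user wants $\lambda$ messages, where $\lambda$ is a multiple of an explicit large constant. Then the minimum download over all linear and nonlinear schemes is exactly
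\[
\lambda(1+\theta_1+\theta_1\theta_2+\cdots+\theta_1\cdots\theta_{\eta-1})
\]
messages, plus an explicit term for each unidentifiable class. If all classes are identifiable and all $r_i$ equal $r$, the capacity coincides with that of classical PIR with $\eta$ messages and $U$ servers, any $U-r$ of which may collude. For $\lambda=1$ and a common overlap $r\ge1$, the displayed term is replaced by $\min\{\eta,\lceil U/r\rceil\}$. Both formulas hold asymptotically for users who independently hold at most half of each identifiable class, away from the thresholds at which the overlap changes.
\end{abstract}

\section{Introduction}
A subscriber to a content service often wants something new on a given topic and does not mind which item it gets. The topic itself may be sensitive. Pliable Private Information Retrieval (PPIR) \cite{OK} models this situation by grouping the messages into classes and hiding only the requested class. When several subscribers share a broadcast link, the messages they already hold have two uses. They can mask the demands, and they can make one transmission useful to several users. This paper asks how much the two uses can save together.

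\subsection{Prior Work}
PIR originates with Chor et al. \cite{CGKS}. For $K$ messages on $N$ servers, any $T$ of which may collude, Sun and Jafar \cite{SJ} proved that the capacity is
\begin{equation}\label{SJ}
\left(1+T/N+\cdots+(T/N)^{K-1}\right)^{-1}.
\end{equation}
Kadhe et al. \cite{KGHES} showed that side information reduces the download even with one server, and such schemes were related to locally recoverable codes in \cite{KHSK}. Li and Gastpar \cite{LG} studied a multi-user version in which a specific message is demanded.

Obead and Kliewer \cite{OK} introduced PPIR, including demands of $\lambda$ messages per class. Obead, Lin and Rosnes \cite{OLR} found the single-user linear capacity when the user cannot identify its side information. That problem is close to pliable index coding \cite{BF}, for which Liu and Tuninetti \cite{LT} proved converses that cover nonlinear codes.

Rayer, Rajput and Rajan \cite{RRR} introduced PPIR-ISI, in which $\eta$ of the $\Gamma$ classes are identifiable, and its version with $U$ collaborating users. Under conditions that include $k_{un}+1\ge U$, their multi-user scheme downloads
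\begin{equation}\label{RRR}
(k_{un}+1)\left(\Gamma-\lceil(\eta-1)/U\rceil\right)
\end{equation}
messages to deliver one to each user. Here $k_{un}$ is the largest number of messages that a user holds in an unidentifiable class. We know of no earlier converse for this multi-user problem.

\subsection{Contributions and organization}
We show that the value of collaboration depends on how many users hold a message in common. For regular side information (Definition~\ref{reg}), we obtain the following.
\begin{itemize}
\item The exact capacity for any number of users and any class-dependent overlaps, when $\lambda$ is a multiple of a constant $\lambda_0$ (Theorem~\ref{main}). For other $\lambda$, the gap between the download bounds is less than $\eta\lambda_0$.
\item The exact capacity for $\lambda=1$, the demand considered in \cite{RRR}, when the overlaps are equal (Theorem~\ref{one}).
\end{itemize}
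Theorem~\ref{indep} extends both results asymptotically to independent users, under growth conditions on the class sizes.

The main difficulty is achievability. A single answer must serve every demand vector while each message is used by a bounded number of users, much as in a batch code \cite{IKOS}. Our code superimposes products of maximum distance separable (MDS) codes. It writes the messages in bases of exterior powers that change from one position to the next. Exterior powers were used for regenerating codes in \cite{EM,DLW}, and Ye and Barg \cite{YB} used one digit for each failure pattern, as we use one tensor factor for each demand vector.

Section II gives the model. Section III states and proves the main theorem. Section IV treats single-message demands and independent users, and Section V concludes.

\section{System Model and Problem Setting}
\subsection{System Model}
Write $[n]=\{1,\ldots,n\}$. The server stores independent messages $W_f$, $f\in M$, each uniform on $\F_q^L$. We write $W_T=(W_f)_{f\in T}$. The set $M$ is partitioned into classes $M_1,\ldots,M_\Gamma$, with $|M_i|=\mu_i$. User $u\in[U]$ holds $W_{S^u}$ and wants any $\lambda\ge1$ new messages of Class $v_u$. We assume $|M_i\setminus S^u|\ge\lambda$ for all $i$ and $u$. The demand vector $\bv=(v_1,\ldots,v_U)$ has full support on $[\Gamma]^U$. The demands, the side information sets and the messages are mutually independent, and all distributions are public.

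\smallskip\noindent\textbf{Identifiable classes:} These are the first $\eta\ge1$ classes, with union $M_{\id}$. The users know $\bS=(S^u\cap M_{\id})_{u\in[U]}$. We assume that the distribution of $\bS$ is invariant under permutations of the indices within each class.

\smallskip\noindent\textbf{Unidentifiable classes:} These are the other classes, with union $M_{\un}$. Call $B\subseteq M_{\un}$ \emph{admissible} if $|B\cap M_i|=k_i$ for all $i>\eta$. Each $S^u\cap M_{\un}$ is uniform over the admissible sets. These sets are independent of $\bS$ and are unavailable when the query is formed.

\smallskip
The \emph{holder set} of $f\in M_{\id}$ is $h(f)=\{u:f\in S^u\}$. Fix integers $\br=(r_1,\ldots,r_\eta)$, with the classes numbered so that $0\le r_1\le\cdots\le r_\eta\le U$.

\begin{definition}\label{reg}
Let $\bs=(s^1,\ldots,s^U)$ be a value of $\bS$. Its \emph{excess} $\nu(\bs)$ is the number of messages $f\in M_i$, $i\in[\eta]$, with $|h(f)|>r_i$. It is \emph{rich} if, for every $i\in[\eta]$ and every $J\subseteq[U]$ with $|J|\le r_i$, at least $U\lambda$ messages of $M_i$ have holder set exactly $J$. Put
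\[
\bar\nu=\E\,\nu(\bS),\qquad \epsilon=\Pr[\bS\text{ is not rich}].
\]
The side information is \emph{$\br$-regular} if $\bar\nu=\epsilon=0$.
\end{definition}

For instance, take any rich configuration without excess and permute each class uniformly at random. The result is regular.

\subsection{Problem Setting}
The users pool their demands and identifiable indices, but they do not exchange message contents. From $(\bv,\bS)$ and independent private randomness, they generate a discrete query $Q$. The server broadcasts an answer $A$. It is an arbitrary function of $(Q,W_M)$ and consists of $\ell(Q)$ symbols of $\F_q$. There are two requirements.

\smallskip\noindent\textbf{Recovery:} For every possible value of $(Q,\bv,S^1,\ldots,S^U)$ and every $u$, there is a $\lambda$-subset $Z$ of $M_{v_u}\setminus S^u$ such that $W_Z$ is a function of $(A,W_{S^u})$.

\smallskip\noindent\textbf{Privacy:} $I(\bv;Q,A,W_M)=0$. Since $W_M$ is independent of $(Q,\bv)$, this holds exactly when $Q$ is independent of $\bv$.

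\smallskip
As in the recovery constraints of \cite{OLR,RRR}, the decoder may depend on the side information set. Unidentifiability restricts the query.

\begin{definition}
The download of a scheme is $D=\E\,\ell(Q)$, and its rate is $\lambda L/D$. Let $D^*$ be the infimum of $D/L$ over all $L$ and all schemes. The capacity is $C=\lambda/D^*$.
\end{definition}

\section{Main Results}
Put $\theta_i=1-r_i/U$, and define
\[
\Phi=\sum_{i=1}^{\eta}\prod_{j<i}\theta_j,\qquad
\Delta=\sum_{i>\eta}\min\{k_i+\lambda,\ \mu_i-k_i\}.
\]

\begin{theorem}\label{main}
There is a positive integer $\lambda_0$, depending only on $U$ and $\br$, with the following property. If the side information is $\br$-regular and $\lambda_0$ divides $\lambda$, then
\begin{equation}\label{cap}
D^*=\lambda\Phi+\Delta,\qquad C=(\Phi+\Delta/\lambda)^{-1}.
\end{equation}
More generally, every instance of the model satisfies
\begin{align}
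D^*&\ge\Delta+(\lambda-\bar\nu)\Phi,\label{low}\\
D^*&\le\Delta+\lambda\Phi+\eta(\lambda\bmod\lambda_0)+\epsilon U\eta\lambda.\label{up}
\end{align}
\end{theorem}

\begin{remark}
If $\eta=\Gamma$ and all $r_i$ equal $r$, then \eqref{cap} reads
\[
C=\left(1+\frac{U-r}{U}+\cdots+\Big(\frac{U-r}{U}\Big)^{\Gamma-1}\right)^{-1}.
\]
This is \eqref{SJ} with $N=U$, $T=U-r$ and $K=\Gamma$, although there is only one server. A geometric sum of the same form appears in decentralized coded caching \cite{YMA}. There the users' caches are independent and the demands are public.
\end{remark}

The following small code shows where the saving comes from.

\begin{example}\label{cube}
Let $U=2$, $\Gamma=\eta=3$ and $\lambda=4$, with $(1,1,1)$-regular side information. The two users then have no message in common. The query names four messages from each of the three classes, denoted $a_{yz}$, $b_{xz}$ and $c_{xy}$ with $x,y,z\in\{0,1\}$. It asks for
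\[
Y_{xyz}=a_{yz}+b_{xz}+c_{xy}.
\]
Since $\sum(-1)^{x+y+z}Y_{xyz}=0$, seven transmissions suffice.

\emph{Case 1:} $\bv=(1,1)$. The messages $b_{xz}$ and $c_{xy}$ are taken from User~1's side information if $x=0$, and from User~2's if $x=1$. The $a_{yz}$ are held by nobody. Both users decode all of them.

\emph{Case 2:} $\bv=(1,2)$. User~1 holds $c_{00}$, $c_{11}$ and all $b_{xz}$, and reads $a_{yz}$ from $Y_{yyz}$. User~2 holds $c_{01}$, $c_{10}$ and all $a_{yz}$, and reads $b_{xz}$ from $Y_{x,1-x,z}$.

The other demands are symmetric. Lemma~\ref{lift} below makes the scheme private, and \eqref{low} shows that $7=4(1+\frac12+\frac14)$ is optimal.
\end{example}

\subsection{Achievability of Theorem 1}
Choose $L$ so that $q^L\ge U^2$ and $q^L\ge\mu_i$ for all $i>\eta$. Regard each message as one symbol of $\F=\F_{q^L}$. We first separate privacy from the coding problem.

\begin{definition}
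A \emph{template} of length $n$ consists of disjoint sets of \emph{slots} $P_1,\ldots,P_\eta$, with union $P$, and a linear map $\psi:\F^P\to\F^n$. For each $\bv\in[\eta]^U$, it assigns to every $p\in P_i$ a set $h_{\bv}(p)$ of at most $r_i$ users, who are said to hold $p$. For each $u$, the vector $\psi(x)$ and the entries of $x$ held by $u$ must determine $\lambda$ entries in $P_{v_u}$ that $u$ does not hold.
\end{definition}

The assignment of holders depends on $\bv$, but $\psi$ does not.

\begin{lemma}\label{lift}
If there is a template of length $n$ with at most $U\lambda$ slots per class, then $D^*\le\Delta+n+\epsilon U\eta\lambda$.
\end{lemma}

\begin{proof}
The scheme has three parts.
\begin{enumerate}
\item For each $i>\eta$, the server sends the shorter of two lists, as in \cite[Remark 4]{OLR}. One list consists of $k_i+\lambda$ uncoded messages. The other is the image of $W_{M_i}$ under a $(\mu_i-k_i)\times\mu_i$ Vandermonde matrix. A user who wants an unidentifiable class is given the dummy demand $1$ in the next step.
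\item If $\bS$ is rich, the users choose uniformly among the injections $\sigma:P\to M_{\id}$ with $\sigma(P_i)\subseteq M_i$ and $h(\sigma(p))=h_{\bv}(p)$ for all $i$ and $p$. Richness guarantees that one exists. They send $\sigma$ and receive $\psi((W_{\sigma(p)})_{p\in P})$.
\item If $\bS$ is not rich, they request the first $\lambda$ messages of $M_i\setminus S^u$ for every $u\in[U]$ and $i\in[\eta]$.
\end{enumerate}
The expected download is at most the stated bound.

\emph{Correctness.} Either list in Step 1 gives every user at least $\lambda$ new messages of Class $i$. For identifiable demands, recovery follows from the definition of a template in Step 2 and is immediate in Step 3.

\emph{Privacy.} Step 1 needs no query. The choice between Steps 2 and 3, and the query in Step 3, depend only on $\bS$, which is independent of $\bv$. Now condition on $\bv$ and on richness. The distribution of $\bS$ is still invariant under permutations within classes, and hence so is that of $\sigma$. These permutations act transitively on the class-preserving injections. So $\sigma$ is uniform on all such injections, whatever $\bv$ is. This is the relabelling principle used for one user in \cite{KHSK}.
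\end{proof}

We now construct a template that delivers $\lambda_0$ messages and has length $\lambda_0\Phi$. Assume for the moment that $r_1\ge1$, and put $r_{\eta+1}=U$.

\smallskip\noindent\textbf{A product code.} For $m\in[\eta]$, let $\mathcal R_m$ be an $[r_{m+1},r_m]$ MDS code over $\F$. The product code $\mathcal R=\bigotimes_m\mathcal R_m$ has coordinate set $\mathcal K=\prod_m[r_{m+1}]$ and dimension $\kappa=r_1\cdots r_\eta$. Its rate is $\kappa/|\mathcal K|=r_1/U$. Let $(\gamma_s(c))_{s\in[\kappa],\,c\in\mathcal K}$ be the Kronecker product of generator matrices of the $\mathcal R_m$. Every box $I_1\times\cdots\times I_\eta\subseteq\mathcal K$ with $|I_m|=r_m$ is an information set, because its submatrix is a Kronecker product of invertible matrices.

\smallskip\noindent\textbf{A family of subspaces.} For each $m\in[\eta]$, choose vectors
\[
b^m_{u,j}\in\F^{r_{m+1}},\qquad u\in[U],\ j\in[r_{m+1}],
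\]
any $r_{m+1}$ of which form a basis. Vandermonde vectors will do, since $|\F|\ge U^2$. With $\Lambda^k$ denoting the $k$th exterior power, define
\begin{align*}
\mathcal E&=\bigotimes_{m=1}^{\eta}\Lambda^{r_m}(\F^{r_{m+1}}),\\
H_u(c)&=\bigotimes_{m=1}^{\eta}\Big(b^m_{u,c_m}\wedge\Lambda^{r_m-1}(\F^{r_{m+1}})\Big)\subseteq\mathcal E
\end{align*}
for $u\in[U]$ and $c\in\mathcal K$. We need only one standard fact about exterior powers. If $a_1,\ldots,a_n$ is a basis of $\F^n$, then the wedge products of its $k$-subsets form a basis of $\Lambda^k(\F^n)$, and those that contain $a_j$ span $a_j\wedge\Lambda^{k-1}(\F^n)$.

In the next lemma, part (a) will let a user decode. Part (b) will bound the number of holders of each slot.

\begin{lemma}\label{ext}
(a) For each $u$, the space $\mathcal E$ is spanned by vectors $t$ for which $\{c:t\in H_u(c)\}$ contains an information set of $\mathcal R$.

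(b) Fix $i\in[\eta]$ and arbitrary values $c^u_m\in[r_{m+1}]$, for $u\in[U]$ and $i\le m\le\eta$. There is a basis of $\mathcal E$, with each vector labelled by a set of $r_i$ users, that has the following property. If $c_m=c^u_m$ for all $m\ge i$, then $H_u(c)$ lies in the span of the basis vectors whose labels contain $u$.
\end{lemma}

\begin{proof}
(a) The vectors $b^m_{u,j}$, $j\in[r_{m+1}]$, form a basis of $\F^{r_{m+1}}$. Hence the vectors $\bigotimes_m\bigwedge_{j\in I_m}b^m_{u,j}$, with $|I_m|=r_m$, form a basis of $\mathcal E$. Each of them lies in $H_u(c)$ for every $c\in I_1\times\cdots\times I_\eta$.

(b) Write $a^m_u=b^m_{u,c^u_m}$. For $k\ge i$, consider the chains $J_k\subseteq\cdots\subseteq J_\eta\subseteq J_{\eta+1}=[U]$ with $|J_m|=r_m$, and the corresponding vectors
\[
\bigotimes_{m=k}^{\eta}\ \bigwedge_{u\in J_m}a^m_u .
\]
We claim that these vectors form a basis of $\bigotimes_{m\ge k}\Lambda^{r_m}(\F^{r_{m+1}})$, and that those with $u\in J_k$ span $\bigotimes_{m\ge k}(a^m_u\wedge\Lambda^{r_m-1}(\F^{r_{m+1}}))$.

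Use downward induction from the empty product at $k=\eta+1$. For each chain starting at $J_{k+1}$, the vectors $a^k_u$, $u\in J_{k+1}$, form a basis of $\F^{r_{k+1}}$. Their wedge products over the subsets $J_k$ therefore form a basis of the new factor. Tensoring each old basis vector with its own basis of the new factor gives a basis, which proves the first assertion. If $u\in J_{k+1}$, the wedge products with $u\in J_k$ span $a^k_u\wedge\Lambda^{r_k-1}(\F^{r_{k+1}})$, which proves the second.

Finally, take $k=i$, tensor with any basis of the first $i-1$ factors, and use $J_i$ as the label.
\end{proof}

\noindent\textbf{Positions.} A \emph{position} $z$ is a list of digits
\[
z_{m,j}\in[r_{m+1}],\qquad m\in[\eta],\ 1\le j\le\min\{m+1,\eta\}.
\]
Let $\mathcal Z$ be the set of positions. Class $i$ \emph{owns} the $\eta$ digits
\[
c_m(i,z)=z_{m,\min\{i,m+1\}},\qquad m\in[\eta].
\]
A digit may have several owners. Write $c(i,z)\in\mathcal K$ for the list of digits owned by Class $i$, and $y(i,z)$ for the list of the other digits. We will use the following property:
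\begin{equation}\label{sep}
\begin{gathered}
\text{if $v\ne i$ and $m\ge i$, then}\\
\text{$c_m(v,z)$ is one of the digits of $y(i,z)$.}
\end{gathered}
\end{equation}
Indeed, for $m\ge i$, the only digit with first index $m$ that Class $i$ owns is $z_{m,i}$, and $\min\{v,m+1\}\ne i$.

\smallskip\noindent\textbf{Slots and encoding.} Take one copy of $\mathcal E$ for every possible demand vector, and put
\[
\mathcal T=\bigotimes_{\bd\in[\eta]^U}\mathcal E .
\]
Fix a class $i$ and a value $y$ of $y(i,z)$. For each $\bd$, apply Lemma~\ref{ext}(b) with
\[
c^u_m=\begin{cases}c_m(d_u,z),&d_u\ne i,\\ 1,&d_u=i,\end{cases}\qquad m\ge i .
\]
By \eqref{sep}, these values depend on $z$ only through $y$. Let $\mathcal B(i,y)$ be the basis of $\mathcal T$ obtained by tensoring the resulting bases over all $\bd$.

The slots of Class $i$ are the tuples $(i,y,s,t)$ with $s\in[\kappa]$ and $t\in\mathcal B(i,y)$. Their number is the same for every class, namely
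\begin{align*}
\lambda_0&=\frac{r_1}{U}\,|\mathcal Z|\dim\mathcal T\\
&=\frac{r_1}{U}\prod_{m=1}^{\eta}r_{m+1}^{\min\{m+1,\eta\}}\binom{r_{m+1}}{r_m}^{\eta^U}.
\end{align*}
Given slot values $x$, let $X_{i,y,s}\in\mathcal T^*$ be the linear functional that takes the value $x_{(i,y,s,t)}$ at each $t\in\mathcal B(i,y)$. The server communicates the functionals
\begin{equation}\label{enc}
Y(z)=\sum_{i=1}^{\eta}\sum_{s=1}^{\kappa}\gamma_s(c(i,z))\,X_{i,y(i,z),s},\qquad z\in\mathcal Z .
\end{equation}
Nothing in this encoding depends on the actual demands.

\begin{proof}[\textbf{Proof of correctness}]
Fix $\bv\in[\eta]^U$. For a slot $(i,y,s,t)$, let $J$ be the label of the factor of $t$ indexed by $\bd=\bv$. Assign this slot to the users in $\{u\in J:v_u\ne i\}$. It has at most $r_i$ holders, and no user holds a slot of its desired class.

Consider User $u$ and put $v=v_u$. Let $\widehat H(c)\subseteq\mathcal T$ be the tensor product with $H_u(c)$ in the factor indexed by $\bv$ and with $\mathcal E$ in all other factors. Fix $z$ and $i\ne v$. By Lemma~\ref{ext}(b), $\widehat H(c(v,z))$ lies in the span of those $t\in\mathcal B(i,y(i,z))$ whose slots the user holds. So the user knows every $X_{i,y(i,z),s}$ on $\widehat H(c(v,z))$.

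The user subtracts these terms from \eqref{enc}. As $z$ ranges over $\mathcal Z$, it obtains
\[
\sum_{s=1}^{\kappa}\gamma_s(c)\,X_{v,y,s}(t)\quad\text{for all $y$, $c\in\mathcal K$ and $t\in\widehat H(c)$.}
\]
By Lemma~\ref{ext}(a), $\mathcal T$ is spanned by vectors $t$ for which $\{c:t\in\widehat H(c)\}$ contains an information set. For each such $t$ and each $y$, the user solves for all the $X_{v,y,s}(t)$. It thus knows every functional $X_{v,y,s}$, and hence all $\lambda_0$ slot values of Class $v$.
\end{proof}

\begin{proof}[\textbf{Proof that the length is $\lambda_0\Phi$}]
View $\F^{\mathcal Z}$ as a tensor product with one factor $\F^{r_{m+1}}$ for each digit $z_{m,j}$. Let $V_i$ be the subspace that has $\mathcal R_m$ at the digits owned by Class $i$ and the full space at the other digits. The array \eqref{enc} lies in $(V_1+\cdots+V_\eta)\otimes\mathcal T^*$. Let $\psi(x)$ be its coordinate vector in a fixed basis of that space.

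For each $m$, choose a basis of $\F^{r_{m+1}}$ whose first $r_m$ vectors span $\mathcal R_m$. The resulting product basis of $\F^{\mathcal Z}$ is indexed by the positions. Call a digit $z_{m,j}$ \emph{small} if $z_{m,j}\le r_m$. Then $V_i$ is spanned by the basis vectors at which all digits owned by Class $i$ are small.

For a uniform position $z$, this event is $E_i\cap E_i'$, where
\begin{align*}
E_i&=\{z_{m,i}\text{ is small for all }m\ge i\},\\
E_i'&=\{z_{m,m+1}\text{ is small for all }m<i\}.
\end{align*}
The probabilities telescope to $\Pr[E_i]=r_i/U$ and $\Pr[E_i']=r_1/r_i$. The events $E_1,\ldots,E_i,E_i'$ involve disjoint digits, so they are independent. Moreover, $E_i'\subseteq E_j'$ for $j<i$. The fraction of basis vectors that lie in $V_i$ and in no earlier $V_j$ is therefore
\[
\Pr[E_i']\Pr[E_i]\prod_{j<i}(1-\Pr[E_j])=\frac{r_1}{U}\prod_{j<i}\theta_j .
\]
Summing over $i$ gives $\dim\sum_iV_i=(r_1/U)|\mathcal Z|\Phi$. Multiplying by $\dim\mathcal T$ gives $\lambda_0\Phi$.
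\end{proof}

If some $r_i$ are zero, build this template for the classes with $r_i\ge1$, and take $\lambda_0=1$ if there are none. For each class with $r_i=0$, add $\lambda_0$ uncoded slots held by nobody. Users who want such a class take a dummy demand in the coded part. Each such class adds $1$ to $\Phi$, so the length is again $\lambda_0\Phi$.

For general $\lambda$, use $\lfloor\lambda/\lambda_0\rfloor$ disjoint copies of the template. In every class, add $\lambda\bmod\lambda_0$ uncoded slots held by nobody. There are now $\lambda$ slots per class, and Lemma~\ref{lift} gives \eqref{up}.

\subsection{Converse of Theorem 1}
Fix any scheme and a query value $\xi$ of positive probability. The answer $A$ is now a function of $W_M$. For $T\subseteq M$, put
\[
\cl(T)=\{f:W_f\text{ is a function of }(A,W_T)\}.
\]
This is a closure operator, so intersections of closed sets are closed.

Call $\bs$ \emph{compatible with} $j\in[\Gamma]$ if the event $Q=\xi$, $\bv=(j,\ldots,j)$, $\bS=\bs$ has positive probability. By privacy, every $j$ has a compatible $\bs$. The unidentifiable side information is independent of $(Q,\bv,\bS)$. Recovery therefore gives
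\begin{equation}\label{rec}
\big|(\cl(s^u\cup B)\cap M_j)\setminus(s^u\cup B)\big|\ge\lambda
\end{equation}
for every such $\bs$, every user $u$ and every admissible $B$.

We first account for the unidentifiable classes. The following lemma is due to Liu and Tuninetti \cite{LT}; we include a proof for completeness.

\begin{lemma}\label{sets}
If $B_1,\ldots,B_{k+1}$ are subsets of a set of size at most $k$, then some nonempty $I\subseteq[k+1]$ satisfies $|\bigcap_{j\in I}B_j|=|I|-1$.
\end{lemma}

\begin{proof}
Use induction on $k$. If some $B_j$ is empty, take $I=\{j\}$; this covers $k=0$. Otherwise, let $n(x)$ be the number of sets that contain $x$. Over the pairs $(j,x)$ with $x\in B_j$, the sum of $1/|B_j|$ is $k+1$, while the sum of $1/n(x)$ is at most $k$. Hence some pair has $n(x)>|B_j|$.

Choose $|B_j|$ other sets $B_l$ that contain $x$. Apply the induction hypothesis to the sets $(B_l\cap B_j)\setminus\{x\}$ inside $B_j\setminus\{x\}$. Adding $j$ to the resulting index set gives $I$.
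\end{proof}

\begin{lemma}\label{gen}
There is a set $G\subseteq M_{\un}$ that contains an admissible set and satisfies $\cl(M_{\id}\cup G)=M$ and $|M_{\un}\setminus G|\ge\Delta$.
\end{lemma}

\begin{proof}
The set $M_{\un}$ has the first two properties. Let $G$ be minimal with these properties. Suppose that for some $i>\eta$, the set $O=M_i\setminus G$ has fewer than $\min\{k_i+\lambda,\mu_i-k_i\}$ elements. Then we can choose $K\subseteq G\cap M_i$ with $|K|=k_i+1$. We can also choose $O'\subseteq O$ with $|O'|\le k_i$ and $|O\setminus O'|\le\lambda-1$.

For $x\in K$, put
\[
F_x=\cl\big(M_{\id}\cup(G\setminus M_i)\cup(K\setminus\{x\})\big).
\]
By minimality, no $x'\in G\cap M_i$ lies in $\cl(M_{\id}\cup(G\setminus\{x'\}))$. Hence $F_x\cap G\cap M_i=K\setminus\{x\}$.

Apply Lemma~\ref{sets} to the sets $F_x\cap O'$. It gives a nonempty $I\subseteq K$ such that the closed set $F=\bigcap_{x\in I}F_x$ contains exactly $|I|-1$ elements of $O'$. The set $F$ also contains exactly $k_i+1-|I|$ elements of $G\cap M_i$. Thus
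\[
k_i\le|F\cap M_i|\le k_i+\lambda-1 .
\]
Since $F$ contains $G\setminus M_i$, it contains an admissible set $B$. It is closed and contains $M_{\id}$, so \eqref{rec} with $j=i$ gives $|F\cap M_i|\ge k_i+\lambda$. This is a contradiction.
\end{proof}

Fix such a $G$, and measure entropy in $q$-ary units. For $T\subseteq M_{\id}$, define
\[
g(T)=\frac1L H\big(A\mid W_{G\cup(M_{\id}\setminus T)}\big)-|M_{\un}\setminus G| .
\]
Given $W_{G\cup M_{\id}}$, the answer and the remaining messages determine each other. Hence $g(\emptyset)=0$. Lemma~\ref{gen} also gives
\begin{equation}\label{len}
\ell(\xi)/L\ge H(A)/L\ge\Delta+g(M_{\id}).
\end{equation}
For $Z\subseteq T$, independence of the messages gives
\begin{multline}\label{marg}
g(T)-g(T\setminus Z)\\
=|Z|-\frac1L H\big(W_Z\mid A,W_{G\cup(M_{\id}\setminus T)}\big).
\end{multline}
This quantity lies in $[0,|Z|]$ and does not increase when $T$ grows. So $g$ is monotone and submodular.

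Order $M_{\id}$ class by class, starting with Class 1. Let $w(f)\in[0,1]$ be the increase in $g$ when $f$ is added to the set of all its predecessors. Put $N_m=M_1\cup\cdots\cup M_m$, with $N_0=\emptyset$. Submodularity and telescoping give
\begin{equation}\label{greedy}
\begin{gathered}
g(T)\ge\sum_{f\in T}w(f),\\
\sum_{f\in M_j}w(f)=g(N_j)-g(N_{j-1}).
\end{gathered}
\end{equation}

Let $0\le m<\eta$, and let $\bs$ be compatible with $m+1$. By \eqref{rec}, for each $u$ there is a $\lambda$-set $Z\subseteq M_{m+1}\setminus s^u$ contained in $\cl(s^u\cup G)$. The set $T=Z\cup(N_m\setminus s^u)$ is disjoint from $s^u$, so the entropy in \eqref{marg} vanishes. Therefore
\begin{align*}
g(N_{m+1})\ge g(T)&=\lambda+g(N_m\setminus s^u)\\
&\ge\lambda+\sum_{f\in N_m\setminus s^u}w(f).
\end{align*}
Average over $u$. Apart from $\nu(\bs)$ messages in total, each message of Class $j$ is missed by at least a fraction $\theta_j$ of the users. Since $w(f)\in[0,1]$, \eqref{greedy} yields
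\[
g(N_{m+1})\ge\lambda-\nu(\bs)+\sum_{j=1}^{m}\theta_j\big(g(N_j)-g(N_{j-1})\big).
\]

The function $g$ depends only on the query value. Write it as $g_\xi$, and put $a_j=\E\,g_Q(N_j)$. Take expectations in the last inequality, conditional on $\bv=(m+1,\ldots,m+1)$. This conditioning changes neither the distribution of $Q$, by privacy, nor that of $\bS$. Hence
\begin{equation}\label{recur}
a_{m+1}\ge\lambda-\bar\nu+\sum_{j=1}^{m}\theta_j(a_j-a_{j-1}),\qquad a_0=0 .
\end{equation}
On the right, $a_j$ has coefficient $\theta_j-\theta_{j+1}\ge0$ for $1\le j<m$, and $a_m$ has coefficient $\theta_m\ge0$. The numbers $(\lambda-\bar\nu)\sum_{i=1}^{m}\prod_{j<i}\theta_j$ satisfy \eqref{recur} with equality. By induction they are lower bounds on $a_m$, so $a_\eta\ge(\lambda-\bar\nu)\Phi$.

Averaging \eqref{len} now proves \eqref{low}. Together with \eqref{up}, this gives \eqref{cap} and completes the proof of Theorem~\ref{main}.\hfill$\square$

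\begin{remark}
The converse uses only the demand vectors $(j,\ldots,j)$. Under the hypotheses of \eqref{cap}, hiding a class that all users are known to want in common is therefore as expensive as hiding an arbitrary demand vector.
\end{remark}

\section{Single-Message Demands and Independent Users}
\subsection{One message per user}
For $\lambda=1$, the geometric sum is in general not achievable. With equal overlaps, the better of two simple schemes is optimal.

\begin{theorem}\label{one}
Let $\lambda=1$ and $r_1=\cdots=r_\eta=r\ge1$, and put $d=\min\{\eta,\lceil U/r\rceil\}$. Then
\[
\Delta+(1-\eta\bar\nu)d\le D^*\le\Delta+d+\epsilon U\eta .
\]
In particular, $C=1/(d+\Delta)$ for $\br$-regular side information.
\end{theorem}

\begin{proof}
One uncoded slot per class, held by nobody, is a template of length $\eta$. For a template of length $\lceil U/r\rceil$, split the users into that many groups of size at most $r$. Each group receives the sum of $\eta$ slots of its own, one from each class. The slot of Class $i$ is held by the members of the group who do not want Class $i$. Lemma~\ref{lift} gives the upper bound.

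For the converse, we use the acyclic-set argument of index coding \cite{BBJK}. Call $\xi$ \emph{good} if every $j\in[\eta]$ has a compatible $\bs$ with $\nu(\bs)=0$. By privacy, the probability that $Q$ fails this condition for a given $j$ can be computed conditional on $\bv=(j,\ldots,j)$. It is then at most $\Pr[\nu(\bS)\ge1]\le\bar\nu$. So $Q$ is good with probability at least $1-\eta\bar\nu$.

For a good $\xi$, choose $f_j\in M_j$ successively for $j=1,\ldots,d$, as follows. Take $\bs$ compatible with $j$ and without excess. Since $(j-1)r<U$, some user $u$ holds none of $f_1,\ldots,f_{j-1}$. By \eqref{rec}, there is $f_j\in M_j\setminus s^u$ in $\cl(s^u\cup G)$. Then \eqref{marg} gives
\[
g(\{f_1,\ldots,f_j\})=1+g(\{f_1,\ldots,f_{j-1}\}).
\]
Thus $g(M_{\id})\ge d$ for good queries, and $g(M_{\id})\ge0$ for all queries. Averaging \eqref{len} completes the proof.
\end{proof}

\textbf{Note:} Under the condition $k_{un}+1\ge U$ of \cite{RRR}, we have $d+\Delta\le(k_{un}+1)(\Gamma-\eta+1)$. This is strictly less than \eqref{RRR} whenever $U\ge2$ and $\eta\ge3$. Large demands give a further saving. For $r=1$ and $\eta=\Gamma=U$, the download per demanded message falls from $U$ in Theorem~\ref{one} to $U(1-(1-1/U)^U)$ in Theorem~\ref{main}.

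\subsection{Independent side information}
Independent users have nearly regular side information, with overlaps determined by the sizes involved.

\begin{theorem}\label{indep}
Fix $U$, $\eta$ and $\br$. Consider a sequence of instances in which the sets $S^u\cap M_i$, $u\in[U]$, $i\in[\eta]$, are independent uniform $k_i$-subsets of $M_i$, with $p_i=k_i/\mu_i\le1/2$. Suppose that, for every $i\in[\eta]$,
\[
\frac{\mu_ip_i^{r_i}}{\lambda}\to\infty,\qquad\text{and}\qquad
\frac{\mu_ip_i^{r_i+1}}{\lambda}\to0\ \text{ if }r_i<U .
\]
(a) If $\lambda\to\infty$, then $D^*=\Delta+\lambda(\Phi+o(1))$.

\noindent(b) If $\lambda=1$ and all $r_i$ equal $r\ge1$, then $D^*=\Delta+\min\{\eta,\lceil U/r\rceil\}+o(1)$.
\end{theorem}

\begin{proof}
By the union bound,
\[
\bar\nu\le\sum_{i:\,r_i<U}\binom{U}{r_i+1}\mu_ip_i^{r_i+1}=o(\lambda).
\]
Fix $i$ and $J$ with $|J|\le r_i$, and let $n$ count the messages of $M_i$ with holder set $J$. Then
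\[
\E n=\mu_ip_i^{|J|}(1-p_i)^{U-|J|}\ge2^{-U}\mu_ip_i^{r_i},
\]
so $\E n/\lambda\to\infty$. A user holds both of two given messages with probability at most $p_i^2$, and holds neither with probability at most $(1-p_i)^2$. The indicators that sum to $n$ thus have nonpositive covariances, and $\operatorname{Var}n\le\E n$. Chebyshev's inequality gives $\Pr[n<U\lambda]\to0$. There are boundedly many pairs $(i,J)$, so $\epsilon\to0$.

Part (a) now follows from \eqref{low} and \eqref{up}, since $\lambda_0$ is fixed. Part (b) follows from Theorem~\ref{one}.
\end{proof}

\begin{example}
Let all $\Gamma$ classes be identifiable and of size $\mu$. Suppose that the users independently hold $\lfloor\mu^\alpha\rfloor$ uniformly chosen messages per class and want $\lfloor\mu^\beta\rfloor$ messages each. Assume that $0<\alpha,\beta<1$ and that $\tau=(1-\beta)/(1-\alpha)$ is not an integer. Theorem~\ref{indep} applies with $r=\min\{U,\lfloor\tau\rfloor\}$. As $\mu\to\infty$, the capacity tends to \eqref{SJ} with $N=U$, $T=U-r$ and $K=\Gamma$. This limit is a step function of $\alpha$ that rises from $1/\Gamma$ to $1$.
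\end{example}

\section{Conclusion}
For regular side information, we determined the capacity of multi-user PPIR-ISI when the demand is a multiple of $\lambda_0$. We also determined it for single-message demands when the overlaps are equal. In both cases linear codes are optimal, and the costs of the identifiable and unidentifiable classes add. The following questions remain open.
\begin{itemize}
\item Our $\lambda_0$ is very large, mainly because every demand vector has its own tensor factor. Example~\ref{cube} shows that a much smaller demand can suffice. What is the least demand at which \eqref{cap} holds?
\item What is the exact download for intermediate $\lambda$, or for $\lambda=1$ with unequal overlaps?
\item Regularity treats all sets of $r_i$ users alike. What is the capacity when only prescribed sets of users can hold a message in common?
\end{itemize}

\begin{thebibliography}{99}
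\bibitem{OK} S. A. Obead and J. Kliewer, ``Pliable private information retrieval,'' arXiv:2206.05759, 2022.
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, no. 6, 1998.
\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, 2018.
\bibitem{KGHES} S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.
\bibitem{KHSK} S. Kadhe, A. Heidarzadeh, A. Sprintson, and O. O. Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598, 2019.
\bibitem{LG} S. Li and M. Gastpar, ``Single-server multi-user private information retrieval with side information,'' in \emph{Proc. IEEE ISIT}, 2018.
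\bibitem{OLR} S. A. Obead, H.-Y. Lin, and E. Rosnes, ``Single-server pliable private information retrieval with side information,'' arXiv:2305.06857, 2023.
\bibitem{BF} S. Brahma and C. Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 11, 2015.
\bibitem{LT} T. Liu and D. Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' arXiv:1810.02451, 2018.
\bibitem{RRR} M. Rayer, C. Rajput, and B. S. Rajan, ``Single-server pliable private information retrieval with identifiable side information,'' arXiv:2404.04820, 2024.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. ACM STOC}, 2004.
\bibitem{EM} M. Elyasi and S. Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
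\bibitem{DLW} I. Duursma, X. Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 5, 2021.
\bibitem{YB} M. Ye and A. Barg, ``Cooperative repair: Constructions of optimal MDS codes for all admissible parameters,'' arXiv:1801.09665, 2018.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\end{thebibliography}

\end{document}
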